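# A square-root barrier for log-concave priors, with application to Bayesian feature selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Bayesian logistic regression, a log-concave prior gives a posterior that can be sampled efficiently whatever the data. We ask whether such a prior can also make the Voting Gibbs classifier tolerate irrelevant features. For the model without an intercept, it cannot. Suppose that $r\le f^{1/6}$ of $f$ features are relevant. For *every* log-concave prior there is a problem with Gaussian inputs on which the error stays at $1/2-o(1)$ until the sample size reaches order $\sqrt{rf}/\log^2(1+r)$. This holds for any number of votes, including exact Bayesian averaging. For logistic targets of bounded norm and a randomized sample size, the Laplace prior matches the bound up to the logarithmic factor.

For one relevant feature, noiseless labels and standard Gaussian inputs, we find the exact threshold. Below $\pi\sqrt{f/2}$ examples, every symmetric isotropic log-concave prior has limiting error $1/2$. At any larger fixed multiple of $\sqrt f$, exact averaging under the unit-variance Laplace prior has limiting error zero.

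## 1 Introduction

The cost of Bayesian classification depends heavily on the prior. In logistic regression, a log-concave prior gives a log-concave posterior for every training set, and such distributions can be sampled in polynomial time (Lovász and Vempala, 2007). This class of priors contains the Gaussians, the uniform distributions on convex sets, and the prior $e^{-J(w)}$ of any convex penalty $J$, such as the lasso, the elastic net or the group lasso. In this paper, we determine what this convenience costs when most features are irrelevant.

Ng and Jordan (2001) studied the Voting Gibbs classifier, which takes a majority vote over $N$ posterior samples. They showed that a prior mixing over feature subsets needs only $O(r\log f)$ examples when $r$ of $f$ features are relevant, for every input distribution. That guarantee presumes that the posterior can be sampled. For priors of this kind, even the linear regression samplers of Yang et al. (2016) and Kumar et al. (2025) need conditions on the design. One might therefore hope for a log-concave prior with the same logarithmic sample complexity. Optimization encourages this hope: the posterior mode under a Laplace prior is $L_1$-regularized logistic regression, whose sample complexity is logarithmic in $f$ (Ng, 2004).

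We show that, in the model without an intercept, no such prior exists. For $r\le f^{1/6}$, the best worst-case sample complexity among all log-concave priors is $\sqrt{rf}$, up to a factor $\log^2(1+r)$. Below this size, the classifier does asymptotically no better than a coin, however many votes it takes. The hard input distribution is Gaussian. It is standard Gaussian when the prior is isotropic, and in general it depends on the prior. The Laplace prior of the Bayesian lasso (Park and Casella, 2008) attains the rate. For one noiseless relevant feature and standard Gaussian inputs, it also attains the best constant among symmetric isotropic log-concave priors. The same method gives an $\Omega(\sqrt f)$ bound for the intercept-free version of the "naive" prior, whose failure Ng and Jordan observed experimentally.

Two kinds of lower bound were known. Rotation-invariant algorithms need $\Omega(f)$ examples (Ng, 2004; see also Ghosh et al., 2026). This covers spherical priors, but not priors designed to favor sparsity. Castillo et al. (2015) and Bhattacharya et al. (2016) showed, in the Gaussian sequence model, that the posteriors of the Laplace prior and of certain other shrinkage priors contract slowly. Such results concern particular priors and describe a *single* posterior sample. They leave open whether voting repairs the damage, and sometimes it does. Just above our threshold, one sample is almost useless while the full vote is asymptotically perfect. A lower bound for the vote must therefore control the sign of a predictive margin that is itself tending to zero.

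Our proof adds and removes one example at a time, as in the cavity method for the perceptron (Talagrand, 2011). Following a log-concave measure through successive reweightings is also the idea behind stochastic localization (Eldan, 2013). The facts that we borrow from convex geometry are collected in Lemma 7.

Section 2 fixes notation. Section 3 gives the lower bounds, Section 4 treats the Laplace prior, and Section 5 concludes. The appendices contain the full proofs of the results that are sketched in the text.

## 2 Problem definition and notation

### 2.1 Bayesian logistic regression

Inputs $x\in\mathbb R^f$ are drawn from a distribution $D$, and labels lie in $\{-1,+1\}$. The learner uses the model $\Pr[y\mid x,w]=\sigma(y\,w\cdot x)$, where $\sigma(t)=1/(1+e^{-t})$, and a prior $\hat p$ on $w$. There is no intercept. The training set $S$ consists of $m$ iid examples. The prior may depend on $f$, $r$ and $m$, but not on the examples.

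A prior is *log-concave* if it has a log-concave density on some affine subspace. It is *isotropic* if it is the law of $sW$, where $W$ has mean zero and identity covariance and the scale $s>0$ is arbitrary. It is *symmetric* if $w$ and $-w$ have the same law. Apart from the point mass at zero, every log-concave prior that is invariant under permutations and sign changes of the features is symmetric and isotropic.

### 2.2 The Voting Gibbs classifier

Given $x$, the classifier $h_{VG(N)}$ draws $N$ independent posterior samples, draws a label from each, and predicts $+1$ if at least half of these labels are $+1$. We allow $N=\infty$, meaning the classifier that predicts $+1$ when the posterior predictive probability is at least $1/2$.

### 2.3 Targets and error metrics

The true labels satisfy $\mathrm E[y\mid x]=\eta(w^*\cdot x)$. Here the *response curve* $\eta:\mathbb R\to[-1,1]$ is odd and nondecreasing. Logistic labels correspond to $\eta(t)=\tanh(t/2)$, and noiseless labels to $\eta=\mathrm{sign}$. The relevant features are the support of $w^*$.

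We write $\varepsilon(h)=\Pr[h(x)\ne y\mid S]$, where the probability is over a fresh example and the randomization in $h$. Expectations of $\varepsilon(h)$ are over $S$. Throughout, $G$ is a standard normal variable and $\Phi$ is its distribution function.

## 3 Voting Gibbs with log-concave priors

Our main result applies to every log-concave prior and every number of votes.

**Theorem 1** *For every $\delta\in(0,1)$ there are $c>0$ and $f_0$ with the following property. Let $f\ge f_0$ and $1\le r\le f^{1/6}$, and let $\hat p$ be any log-concave prior on $\mathbb R^f$. Then there are an orthogonal projection $P$ and a set $R^*$ of $r$ features such that, with $D=\mathcal N(0,P)$, the following holds for all but a $\delta$ fraction of the unit vectors $w^*$ supported on $R^*$. We have $\mathrm{Var}(w^*\cdot x)\ge c$, and for every response curve and every $N\le\infty$,*

$$\mathrm E[\varepsilon(h_{VG(N)})]\ge\frac12-O(f^{-1/25})\qquad\text{whenever}\quad 1\le m\le\frac{c\sqrt{rf}}{\log^2(1+r)}. \tag{1}$$

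*If $\hat p$ is isotropic, one may take $P=I$ and any $R^*$.*

Theorem 1 follows from a more precise result, which bounds the sample size in terms of the exponential tail rate of the prior in the direction of the target.

**Theorem 2** *Fix $\gamma\in(0,1)$ and let $f\ge f_0(\gamma)$. Let $D=\mathcal N(0,I)$, let $w^*=u$ be a unit vector, and let the prior, the law of $sW$, be isotropic and log-concave. Suppose that $\lambda\in[1/2,f^{1/12}]$ satisfies*

$$\Pr[|W\cdot u|\ge b]\le e^{-\lambda b}\qquad\text{for all } b\ge f^{1/12}\log^3 f. \tag{2}$$

*Then, for every response curve, every $N\le\infty$ and every $1\le m\le(1-\gamma)\frac\pi2\lambda\sqrt f$,*

$$\mathrm E\left|\varepsilon(h_{VG(N)})-\tfrac12\right|=O(f^{-1/25}). \tag{3}$$

*Condition (2) always holds with $\lambda=1/2$.*

**Proof (Sketch).** The full proof is in Appendix A. Under the prior, $|W|\approx\sqrt f$. A parameter with $W\cdot u=b>0$ therefore gains a factor of at most about $\exp(2mb/(\pi\sqrt f))$ in expected likelihood. By (2), it pays $e^{-\lambda b}$ in prior probability, which outweighs the gain.

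We can make this comparison only for moderate deviations. However, one example increases the posterior density by at most a constant factor, and log-concavity then rules out large deviations. By induction, the posterior stays spread out, with $W\cdot u$ small and independent samples nearly orthogonal.

It follows that the predictive margin is close to a linear function $\mu\cdot x$. The vector $\mu$ is short, but fitting the training labels forces it to be much longer than its component along $u$. Every threshold of the margin is thus nearly uncorrelated with the label. □

**Proof of Theorem 1.** We first find a subspace on which the prior is isotropic. Restrict the prior's covariance form to a hyperplane orthogonal to its mean, and let $\sigma_1\ge\dots\ge\sigma_{f-1}$ be its eigenvalues there. Put $n=\lfloor(f-1)/2\rfloor$ and $s^2=\sigma_n$. For each $i\le n$, the plane spanned by eigenvectors $i$ and $f-i$ contains a unit vector of variance $s^2$. These $n$ vectors are orthogonal and uncorrelated. Let $P$ project onto their span.

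Under $D$, the model depends on $w$ only through $Pw$. If $s=0$, the prediction is independent of $x$ and its error is $1/2$. Otherwise $Pw=sW$, where $W$ is log-concave with mean zero and identity covariance on the range of $P$. We will apply Theorem 2 on this $n$-dimensional space.

Let $R^*$ index the $r$ largest diagonal entries of $P$. The corresponding principal submatrix $P_*$ has trace at least $rn/f\ge r/3$ and eigenvalues in $[0,1]$. Hence at least $r/5$ of its eigenvalues are at least $1/6$. Write $w^*=g/|g|$, with $g$ standard Gaussian on $R^*$. Outside an event of probability $\delta/2$,

$$|Pg|\ge c\sqrt r\qquad\text{and}\qquad|g|\le C\sqrt r,$$

where the constants in this proof depend on $\delta$. This gives the variance claim.

The coordinates of $W$ in $R^*$ have covariance $P_*$. Adding an independent $\mathcal N(0,I-P_*)$ vector makes the covariance the identity and can only increase moments. By Lemma 7(d) and Markov's inequality, outside another event of probability $\delta/2$ we have $\|W\cdot g\|_r\le Cr\log^2(1+r)$. Here $\|\cdot\|_p$ is the $L^p$ norm over $W$.

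The direction of the target is $u=Pg/|Pg|$. By Lemma 7(a),

$$\|W\cdot u\|_p\le\frac{p}{e\lambda_0}\quad\text{for all }p\ge r,\qquad\text{where }\lambda_0=\frac{c\sqrt r}{\log^2(1+r)}.$$

We take $c$ small enough that $\lambda_0\le n^{1/12}$. Markov's inequality with $p=\lambda_0b$ gives $\Pr[|W\cdot u|\ge b]\le e^{-\lambda_0b}$ for $b\ge r/\lambda_0$. For large $f$, we have $r/\lambda_0\le n^{1/12}\log^3n$. Theorem 2 with $\gamma=1/2$ and $\lambda=\max(\lambda_0,1/2)$ now gives (1). For an isotropic prior, the same argument runs with $P=I$ and $n=f$. □

**Remark (why the inputs must depend on the prior).** For the fixed distribution $\mathcal N(0,I)$, an off-center prior can imitate an optimization algorithm. Let $w=T(v+e_f)$, with $v$ uniform on the $L_1$ ball of radius $B\ge1$ in the first $f-1$ coordinates. As $T\to\infty$, the posterior concentrates on the minimizers of the empirical mean of $(-y(v+e_f)\cdot x)_+$.

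For a noiseless target $u=\pm e_j$ with $j<f$, this loss has expectation $(|v+e_f|-v\cdot u)/\sqrt{2\pi}$, which is $O(1/B)$ at $v=Bu$. Its expected uniform deviation over the ball is $O(B\sqrt{\log f/m})$. Since $|v+e_f|\ge1$, the minimizers make an expected angle $O(B^{-1/2})$ with $u$ once $m\ge B^4\log f$. Theorem 1 defeats this prior by setting feature $f$ to zero.

If we give up the sharp constant and the dependence on $r$, concentration of measure can replace log-concavity.

**Theorem 3** *There are absolute constants $c$ and $f_0$ such that the following holds for $f\ge f_0$ and $1\le K\le\log f$. Let the prior be the law of $sW$, where $\mathrm E[W\mid s]=0$ and $s$ is either a positive constant or a random variable with $s\ge f^{-1/2}$. Suppose that for all unit vectors $e$ and all $b>0$,*

$$\Pr[|W\cdot e|\ge b]\le Ke^{-b/K},\qquad\Pr\big[\,\big||W|-\sqrt f\big|\ge b\,\big]\le Ke^{-b/K}. \tag{4}$$

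*Then, with $D=\mathcal N(0,I)$, the bound (3) holds for every unit target, every response curve, every $N\le\infty$ and every $1\le m\le c\sqrt f/K$.*

The proof is in Appendix A. Condition (4) holds with constant $K$ when the coordinates of $W$ are iid, centered, of unit variance, and either subgaussian or Laplace. It therefore covers the naive prior, which includes each feature independently with probability $1/2$ and gives it a Gaussian weight. It also covers the Bayesian lasso with any hyperprior on scales $s\ge f^{-1/2}$. By Lemma 7(b), mixtures of isotropic log-concave priors with such scales satisfy (4) with $K=O(\sqrt{\log f})$.

## 4 Learning with the Laplace prior

We now show that the square root is attained. The first result is a routine use of the resolvability argument (Barron, 1998; Kakade and Ng, 2004). As in Ng and Jordan (2001), the training set size is randomized.

**Theorem 4** *Suppose that $\mathrm E[x_j^2]\le1$ for all $j$, and that the labels are logistic with weight vector $w^*$. Let $\epsilon>0$ and $\hat p(w)\propto\exp(-\Lambda\|w\|_1)$, with $\Lambda=\sqrt f/\epsilon$. Let $m$ be uniform on $\{1,\dots,m_0\}$, where $m_0\ge2\|w^*\|_1\sqrt f/\epsilon^3$. Then $\mathrm E[\varepsilon(h_{VG(N)})]$ exceeds the optimal error by at most $\sqrt2\,\epsilon+1/\sqrt N$.*

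**Proof.** Let $p^*$ be $\hat p$ translated by $w^*$, so that $\mathrm{KL}(p^*\|\hat p)\le\Lambda\|w^*\|_1$. The divergence between the label distributions of $w^*$ and $w$ at $x$ is at most $((w-w^*)\cdot x)^2/8$. Its mean over $w\sim p^*$ and $x\sim D$ is at most $f/(4\Lambda^2)$.

Let $d_m$ be the expected divergence from the true label distribution to the predictive one after $m$ examples. The chain rule and the variational bound on the marginal likelihood give

$$\sum_{m=0}^{m_0}d_m\le\Lambda\|w^*\|_1+(m_0+1)\frac f{4\Lambda^2}\le m_0\epsilon^2 .$$

Suppose that the true and predictive probabilities at $x$ are $\alpha$ and $\hat\alpha$. By Hoeffding's inequality, the excess error there is at most

$$2|\alpha-\hat\alpha|+|1-2\hat\alpha|\,e^{-N(1-2\hat\alpha)^2/2}\le2|\alpha-\hat\alpha|+1/\sqrt N.$$

Pinsker's and Jensen's inequalities finish the proof. □

**Corollary 5** *There is an absolute constant $\epsilon_0>0$ such that the following holds for large $f$, $r\le f^{1/6}$ and $N\ge4/\epsilon_0^2$. Consider all problems with $\mathrm E[x_j^2]\le1$ and logistic labels whose weight vector is $r$-sparse with Euclidean norm at most $1$. Let $m$ be uniform on $\{1,\dots,m_0\}$. The least $m_0$ at which some log-concave prior has expected excess error at most $\epsilon_0$ on all these problems is $\Omega(\sqrt{rf}/\log^2(1+r))$ and $O(\sqrt{rf})$.*

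**Proof.** In Theorem 1 with $\delta=1/2$, the variance bound puts the optimal error below $1/2-2\epsilon_0$ for an absolute $\epsilon_0$. This gives the lower bound. For the upper bound, use Theorem 4 with $\epsilon=\epsilon_0/3$ and $\|w^*\|_1\le\sqrt r$. □

With one relevant feature, we can locate the threshold exactly.

**Theorem 6** *Let $D=\mathcal N(0,I)$ and $y=\mathrm{sign}(x_1)$. Let $f\to\infty$ with $m/\sqrt f\to\zeta\in(0,\infty)$.*

*(a) If $\zeta<\pi/\sqrt2$, then $\mathrm E[\varepsilon(h_{VG(N)})]\to1/2$, uniformly over all $N\le\infty$ and all symmetric isotropic log-concave priors.*

*(b) Let $\zeta>\pi/\sqrt2$, and let the prior have iid Laplace coordinates of variance one. Then $\mathrm E[\varepsilon(h_{VG(\infty)})]\to0$. For each fixed odd $N$,*

$$\mathrm E[\varepsilon(h_{VG(N)})]\to\Pr\big[\mathrm{Bin}\big(N,\Phi(-q_*|G|)\big)>N/2\big], \tag{5}$$

*where $q_*>0$ is the unique maximizer over $q\ge0$ of $\zeta\,\mathrm E\log(2\Phi(q|G|))-\sqrt2\,q$.*

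**Proof (Sketch).** The full proof is in Appendix B. A symmetric log-concave variable of variance one has tail rate at least $\sqrt2$, so (a) follows from Theorem 2. The Laplace distribution has exactly this rate. Above the threshold, the posterior moves $w_1$ to about $q_*\sqrt f$. The other coordinates act as independent noise in each vote. □

**Remark (the value of voting).** For $N=1$, the limit in (5) is $\arctan(1/q_*)/\pi$. This tends to $1/2$ as $\zeta$ decreases to the threshold. So the error of the Gibbs classifier leaves $1/2$ continuously, while the error of the full vote jumps from $1/2$ to $0$. Under a correct prior, the two errors would be within a factor of two of each other.

## 5 Summary

For logistic regression without an intercept and $r\le f^{1/6}$ relevant features, the best log-concave prior needs $\sqrt{rf}$ examples in the worst case, up to a factor $\log^2(1+r)$. This improves on the $\Omega(f)$ of rotation-invariant methods, but it is far above the $O(r\log f)$ of subset priors. No number of votes closes the gap.

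We have not treated an intercept or larger $r$, and we have not removed the logarithmic factor. For the naive prior we prove only $\Omega(\sqrt f)$, although we expect the truth to be linear in $f$.

## A Proofs of the lower bounds

This appendix proves Theorems 2 and 3. Section A.1 gives two preliminary lemmas. Section A.2 shows that a posterior that stays spread out cannot classify, and Section A.3 shows that the posterior does stay spread out.

We write $n$ for the dimension and assume that it is large. The letters $c,C$ denote absolute constants, and $\tilde O$ hides fixed powers of $\log n$. Both theorems have $m\le2n^{7/12}$, which we assume throughout.

### A.1 Two preliminary lemmas

The first lemma collects known results.

**Lemma 7 (Log-concavity Lemma)** *Let $W\in\mathbb R^d$ be log-concave with mean zero and identity covariance, and let $\Gamma\sim\mathcal N(0,I_d)$.*

*(a) For every unit vector $e$, we have $\Pr[|W\cdot e|\ge b]\le\exp(1-b)$. Also $\|W\cdot e\|_{p'}\le C(p'/p)\|W\cdot e\|_p$ for $p'\ge p\ge1$.*

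*(b) If $d\ge2$ and $g$ is 1-Lipschitz, then $\Pr[|g(W)-\mathrm Eg(W)|\ge b]\le C\exp(-cb/\sqrt{\log d})$.*

*(c) If $d\ge2$ and $h$ is a norm, then $\mathrm Eh(W)\le C\log d\cdot\mathrm Eh(\Gamma)$.*

*(d) If $1\le p\le d$ and $h_p(y)=\|W\cdot y\|_p$, then $\mathrm Eh_p(\Gamma)\le C\sqrt{dp}\,\log^2(1+p)$.*

*(e) Let $\nu$ be any log-concave probability measure and $g$ a polynomial of degree at most two. For $b>0$ and $j\ge1$, we have $\nu(|g|\ge C_0j^2b)\le\nu(|g|\ge b)^j$, where $C_0$ is absolute.*

For (a), see Lovász and Vempala (2007) and Brazitikos et al. (2014). It implies the last sentence of Theorem 2. Part (b) follows from Klartag's (2023) bound $C\log d$ on the Poincaré constant. Part (c) is the theorem of Eldan and Lehec (2014). Their factor is $C\sqrt{\log d}$ times a third-moment parameter, which Klartag's bound makes $O(\sqrt{\log d})$. Part (d) is due to Milman (2015). Part (e) is due to Nazarov et al. (2003); see also Fradelizi (2009).

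We treat $\theta=(s,W)$ as the parameter, and put $\ell=\min(1,s\sqrt n)$. In both theorems, $\ell$ is not random. With $x$ standard Gaussian, define

$$\psi(x)=\tanh(sW\cdot x/2),\qquad v=\mathrm E_x[x\psi(x)],\qquad\rho=\mathrm E_x[\eta(u\cdot x)\psi(x)],\qquad k=\mathrm E_x[\psi(x)\psi'(x)].$$

A prime on $\theta$, $W$, $\psi$, $v$, $\rho$, $\beta$ or $X$ refers to a second parameter. Let $\alpha(L)=\mathrm E[G\tanh(LG/2)]$, so that $v=\alpha(s|W|)\,W/|W|$. Finally, let $X=|W|/\sqrt n$ and $\beta=\min(1,s|W|)$. Then $\beta\le\ell(1+X)$, and $\beta\ge\ell/2$ when $X\ge1/2$.

**Lemma 8 (Hermite Lemma)** *Let $\omega$ be the cosine of the angle between $W$ and $u$, and $\chi$ that between $W$ and $W'$.*

*(a) Both $|\rho|$ and $|v\cdot u|$ are at most $\beta|\omega|$. Moreover, $|\rho-\kappa\omega|\le|\omega|^3$ for some $\kappa=\kappa(\theta)\in[0,2/\pi]$.*

*(b) Both $|k|$ and $|v\cdot v'|$ are at most $\beta\beta'|\chi|$, and $|k-v\cdot v'|\le C(\beta\beta'|\chi|)^3$.*

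*(c) We have $|v|\ge c\beta$ and $\big|\mathrm{Cov}_x\big((v\cdot x)\psi(x),(v'\cdot x)\psi'(x)\big)\big|\le C(\beta\beta'\chi)^2$.*

*(d) The vector $v-\alpha(s\sqrt n)W/\sqrt n$ is parallel to $W$ and has length at most $C\ell^3|X-1|(1+X)^2$.*

**Proof.** If $g,\tilde g$ have orthonormal Hermite coefficients $g_j,\tilde g_j$ and $e,\tilde e$ are unit vectors, then

$$\mathrm E[g(e\cdot x)\tilde g(\tilde e\cdot x)]=\sum_jg_j\tilde g_j(e\cdot\tilde e)^j. \tag{6}$$

The functions $\eta(G)$ and $\tanh(LG/2)$ are odd, and their first coefficients lie in $[0,\sqrt{2/\pi}]$. The latter has $L^2$ norm at most $\min(1,L)$ and first coefficient $\alpha(L)\ge c\min(1,L)$. Its nonlinear part has norm at most $C\min(1,L)^3$, because $|\tanh t-t|\le|t|^3/3$. The function $G\tanh(LG/2)$ is even and has norm at most $C\min(1,L)$. Parts (a)–(c) now follow from (6).

For (d), put $L=s\sqrt n$. The length is $|\alpha(LX)-X\alpha(L)|$, which vanishes at $X=1$. The derivative $\dot\alpha$ satisfies $|\dot\alpha(t)-1/2|\le Ct^2$ and $0\le t\dot\alpha(t)\le C$. If $L\le1$, the first bound shows that the derivative in $X$ is $O(L^3(1+X^2))$. If $L\ge1$, the second shows that it is $O(1)$ for $X\ge1/2$. For $X<1/2$, the length is at most $1$. □

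### A.2 Diffuse posteriors cannot classify

Put $z_i=y_ix_i$. Relative to the standard Gaussian, $z_i$ has density $1+\eta(u\cdot z)$. Thus every even function of $z_i$ has the same law as it has under the Gaussian. In particular, $\mathrm E\psi(z_i)=\rho$ and $\mathrm E[\psi(z_i)\psi'(z_i)]=k$.

Let $\nu_0$ be the prior. The posterior after $t$ examples is

$$d\nu_t=Z_t^{-1}\prod_{i\le t}(1+\psi(z_i))\,d\nu_0 .$$

For a measure $\nu$, define the margin $M(x)=\mathrm E_\nu\psi(x)$ and the vector $\mu=\mathrm E_\nu v$. We write $M_t,\mu_t$ when $\nu=\nu_t$. Note that $Z_t=Z_{t-1}(1+M_{t-1}(z_t))$.

Set

$$A=n^{1/12}\log^{12}n,\qquad a=A/\sqrt n=\tilde O(n^{-5/12}),\qquad\Delta=n^{-10}.$$

Call $\nu$ *diffuse* if $\mathrm E_\nu X^6\le65$ and each of the events

$$\big||W|^2-n\big|\ge n^{3/4},\qquad|W\cdot u|\ge A,\qquad|W\cdot W'|\ge A\sqrt n \tag{7}$$

has probability at most $\Delta$ under $\nu\otimes\nu$.

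**Lemma 9** *Let $\nu$ be diffuse, and let $z$ be a fresh example.*

*(a) $\mathrm E_\nu\rho^2$ and $\mathrm E_\nu(v\cdot u)^2$ are at most $C\ell^2a^2$.*

*(b) $\mathrm E_{\nu\otimes\nu}k^2$ and $\mathrm E_{\nu\otimes\nu}(v\cdot v')^2$ are at most $C\ell^4a^2$.*

*(c) $\mathrm E_x(M(x)-\mu\cdot x)^2\le C\ell^6a^3$.*

*(d) The variable $Y(z)=\mathrm E_\nu[(v\cdot z)\psi(z)]$ has mean at least $c\ell^2$ and variance at most $C\ell^4a^2$.*

*(e) $\Pr[|M(z)|>1/2]\le Ca^3$.*

**Proof.** The left side of (c) equals $\mathrm E_{\nu\otimes\nu}[k-v\cdot v']$. The function $Y$ is even, its mean is $\mathrm E_\nu|v|^2$, and its variance is the $\nu\otimes\nu$ average of the covariance in Lemma 8(c).

Off the events (7) for both parameters, we have $|\omega|,|\chi|\le2a$ and $\beta,\beta'\in[\ell/2,3\ell]$. There Lemma 8 gives the bounds in (a)–(d). On the exceptional events, each integrand is at most the stated power of $\ell$ times $C(1+X)^3(1+X')^3$. By Cauchy–Schwarz, they contribute that power times $O(\sqrt\Delta)$, which is negligible.

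For (e), part (b) gives $|\mu|^2=\mathrm E[v\cdot v']\le Ca$. Apply Markov's inequality to the sixth moment of $\mu\cdot z$, and use (c) for the remainder. □

Call the sequence $z_1,\dots,z_t$ *regular* if $\nu_0,\dots,\nu_t$ are diffuse and $|M_{i-1}(z_i)|\le1/2$ for all $i\le t$.

**Lemma 10** *Suppose that $m\ge1$, that $\mathrm E[W\mid s]=0$ under the prior, and that $z_1,\dots,z_m$ is regular with probability $1-\tilde O(n^{-2/3})$. Then $\mathrm E|\varepsilon(h_{VG(N)})-1/2|=\tilde O(n^{-1/24})$ for every $N\le\infty$.*

**Proof.** *Step 1: upper bounds on $\mu_t$.* The prior is diffuse and centered given $s$. Lemma 8(d) therefore gives

$$|\mu_0|\le C\ell^3n^{-1/4},\qquad|\mu_0\cdot u|\le C\ell^3n^{-1/4}a .$$

Let $\Pi$ be either $I$ or $uu^T$. Bayes' rule gives

$$\Pi(\mu_i-\mu_{i-1})=\frac{F_i}{1+M_{i-1}(z_i)},\qquad F_i=\mathrm{Cov}_{\nu_{i-1}}(\Pi v,\psi(z_i)).$$

Suppose that $\nu_{i-1}$ is diffuse. By Lemma 9(a,b), the covariance matrix of $\Pi v$ has Hilbert–Schmidt norm at most $B_\Pi^2$, where $B_I=C\ell\sqrt a$ and $B_{uu^T}=C\ell a$. Write $\bar v=v-\mu_{i-1}$. Conditionally on the past, Cauchy–Schwarz gives

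$$\begin{aligned}
|\mathrm EF_i|&=|\mathrm{Cov}(\Pi v,\rho)|\le CB_\Pi\ell a,\\
\mathrm E|F_i|^2&=\mathrm E[(\Pi\bar v\cdot\Pi\bar v')\,k]\le CB_\Pi^2\ell^2a,\\
\mathrm EM_{i-1}(z_i)^2&=\mathrm Ek\le C\ell^2a .
\end{aligned}$$

Let $J_t$ indicate that the first $t$ examples are regular. When $J_t=1$, the vector $\Pi(\mu_t-\mu_0)$ differs from $\sum_{i\le t}J_{i-1}F_i$ by at most $2\sum_{i\le t}J_{i-1}|F_i||M_{i-1}(z_i)|$. Split the first sum into its conditional means and a martingale. For $t\le m$, we obtain

$$\mathrm E\big[J_t|\Pi(\mu_t-\mu_0)|\big]\le CB_\Pi\ell\,(ma+\sqrt{ma}).$$

Now $ma=\tilde O(n^{1/6})$, $a^2\sqrt{mn}=\tilde O(n^{-1/24})$ and $a^{3/2}\sqrt n=\tilde O(n^{-1/8})$. Together with the bounds on $\mu_0$, this yields

$$\mathrm E[J_t|\mu_t|]\le\ell^2\,\tilde O(n^{-1/24}),\qquad\mathrm E[J_m|\mu_m\cdot u|]\le\ell^2\sqrt{m/n}\;\tilde O(n^{-1/24}). \tag{8}$$

*Step 2: a lower bound on $|\mu_m|$.* For each $i$, reorder the sample so that $z_i$ comes last. With probability $1-\tilde O(n^{-1/12})$, all $m$ of these orderings are regular. Let a superscript $(i)$ denote the posterior without $z_i$. On this event,

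$$\mu_m\cdot z_i=\frac{\mu^{(i)}\cdot z_i+Y^{(i)}(z_i)}{1+M^{(i)}(z_i)}\ge c\ell^2-2\big|Y^{(i)}(z_i)-\mathrm E_zY^{(i)}(z)\big|-2\big|\mu^{(i)}\cdot z_i\big| .$$

The example $z_i$ is independent of the others. By Lemma 9(d) and (8), the two subtracted terms have expectation $\ell^2\tilde O(n^{-1/24})$ on this event. Sum over $i$ and apply Markov's inequality. With probability $1-\tilde O(n^{-1/24})$, we get $\mu_m\cdot\sum_iz_i\ge cm\ell^2$.

The component of $\sum_iz_i$ orthogonal to $u$ is $\mathcal N(0,mI_{n-1})$. Its component along $u$ has second moment at most $m^2$. So $|\sum_iz_i|^2\le3mn$ with probability $1-O(m/n)$. Hence, with probability $1-\tilde O(n^{-1/24})$, the sample is regular and

$$|\mu_m|\ge c\,\ell^2\sqrt{m/n}. \tag{9}$$

*Step 3: the vote.* Given $S$ and $x$, the votes are iid with mean $M_m(x)$. So $h_{VG(N)}$ has the same error as the rule that predicts $+1$ when $M_m(x)\ge U$, for an independent threshold $U$. For finite $N$, the threshold is an order statistic of $N$ uniform variables on $[-1,1]$. For $N=\infty$, it is $0$. Since $\eta$ is odd,

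$$\varepsilon(h_{VG(N)})=\tfrac12-\mathrm E_{x,U}\big[\eta(u\cdot x)\,1\{M_m(x)\ge U\}\big].$$

Suppose that the sample is regular and (9) holds, and put $e=\mu_m/|\mu_m|$. Lemma 9(c) gives

$$\mathrm E_x\big(M_m(x)/|\mu_m|-e\cdot x\big)^2\le Cna^3=\tilde O(n^{-1/4}).$$

The difference inside the square therefore exceeds $n^{-1/12}$ in absolute value with probability $\tilde O(n^{-1/12})$. Also, $e\cdot x$ lies within $n^{-1/12}$ of any given point with probability at most $n^{-1/12}$. Replacing $M_m(x)$ by $\mu_m\cdot x$ thus changes the error by $\tilde O(n^{-1/12})$.

After this replacement, (6) bounds the expectation in absolute value by $|e\cdot u|$. By (8) and (9), the mean of $|e\cdot u|$ on our event is $\tilde O(n^{-1/24})$. □

### A.3 The posterior stays diffuse

It remains to verify regularity. Both cases use the same induction.

Fix a property of measures that implies diffuseness. Let $\mathcal G_t$ be the event that $\nu_0,\dots,\nu_t$ have the property and that $|M_{i-1}(z_i)|\le1/2$ for $i\le t$. Let

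$$\mathcal H_t=\mathcal G_{t-1}\cap\{|M_{t-1}(z_t)|\le1/2\}.$$

Lemma 9(e) gives $\Pr[\mathcal G_{t-1}\setminus\mathcal H_t]\le Ca^3$, and $ma^3=\tilde O(n^{-2/3})$. So it suffices to show that the prior has the property and that $\Pr[\mathcal H_t\setminus\mathcal G_t]=O(n^{-2})$ for $t\le m$. We use three observations.

**(i)** On $\mathcal H_t$, we have $\nu_t\le4\nu_{t-1}$.

**(ii)** Suppose that every measure with the property satisfies $-\mathrm E\rho+2\mathrm Ek\le\xi$, where $\xi\ge0$. For all $M\in[-1,1]$,

$$\frac{1\{|M|\le1/2\}}{1+M}\le1-M+2M^2.$$

By induction, $\mathrm E[1_{\mathcal H_t}/Z_t]\le e^{m\xi}$. Outside an event of probability $n^{-2}$, we thus have $1/Z_t\le n^2e^{m\xi}$ on $\mathcal H_t$.

**(iii)** For a fixed set $B$ of parameters, or of pairs of parameters,

$$\mathrm E[Z_t\nu_t(B)]=\int_B(1+\rho)^t\,d\nu_0,\qquad\mathrm E[Z_t^2\,\nu_t^{\otimes2}(B)]=\int_B(1+\rho+\rho'+k)^t\,d\nu_0^{\otimes2}.$$

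Each of these variables exceeds $n^2$ times its mean with probability at most $n^{-2}$.

**Lemma 11** *Under the assumptions of Theorem 2, the sample is regular with probability $1-\tilde O(n^{-2/3})$.*

**Proof.** Put

$$Q=n^{1/12}\log^{10}n,\qquad A_-=n^{1/12}\log^{11}n,\qquad p=n^{1/6}\log^{13}n,\qquad\tau=\frac{2m}{\pi\sqrt n}.$$

Then $Q=o(A_-)$, $A_-=o(A)$, $\lambda A=o(p)$ and $\tau\le(1-\gamma)\lambda$. Our property is that $\nu$ is log-concave and that each of the events

$$\big||W|^2-n\big|\ge n^{3/4},\qquad|W\cdot u|\ge A,\qquad W\cdot u\le-A_-,\qquad|W\cdot W'|\ge Q\sqrt n \tag{10}$$

has probability at most $\Delta$. Every $\nu_t$ is log-concave, because $\sigma$ is. The property implies diffuseness, since the first condition and Lemma 7(e) give $\mathrm E_\nu X^6=1+o(1)$.

*The prior.* By Lemma 7(b) applied to $|W|$, the first event has probability at most $e^{-p}$. The second and third are controlled by (2).

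For the fourth, consider the norm $h_p$, which is $Cp$-Lipschitz by Lemma 7(a). Parts (c) and (d) of that lemma give

$$\mathrm Eh_p(W')\le C\sqrt{np}\,\log^3n=o(Q\sqrt n).$$

By part (b), $h_p(W')$ exceeds its mean by $\sqrt{np}$ with probability at most $C\exp(-c\sqrt{n/(p\log n)})\le e^{-p}$. Given $W'$, Markov's inequality shows that $|W\cdot W'|\ge3h_p(W')$ has probability at most $e^{-p}$. So the fourth event has probability at most $2e^{-p}$, and the prior has the property.

*The normalizing constant.* For a measure with the property, Lemma 8 gives

$$-\mathrm E\rho\le\frac2\pi\frac{A_-}{\sqrt n}(1+Cn^{-1/4})+Ca^3,\qquad\mathrm Ek\le\frac{CQ}{\sqrt n}.$$

Both $man^{-1/4}$ and $ma^3$ are $o(1)$. By (ii), we may assume that

$$1/Z_t\le\exp\big((1-\gamma)\lambda A_-+C\lambda Q\big). \tag{11}$$

*Large deviations.* Let $C_1=4C_0$ and

$$\mathcal K=\big\{\big||W|^2-n\big|<C_1n^{3/4},\ |W\cdot u|<C_1A\big\}.$$

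On $\mathcal H_t$, observation (i) shows that each event in (10) has probability at most $16\Delta$ under $\nu_t^{\otimes2}$. This measure is log-concave, and $|W|^2-n$, $W\cdot u$ and $W\cdot W'$ are polynomials of degree at most two. Lemma 7(e) with $j=2$ gives

$$\nu_t(\mathcal K^c)=O(\Delta^2),\qquad\nu_t^{\otimes2}\big(|W\cdot W'|\ge C_1Q\sqrt n\big)=O(\Delta^2). \tag{12}$$

*Moderate deviations.* On $\mathcal K$, Lemma 8(a) gives $(1+\rho)^t\le2\exp(\tau(W\cdot u)_+)$. For pairs in $\mathcal K^2$ with $|W\cdot W'|<C_1Q\sqrt n$, Lemma 8 gives $(1+\rho+\rho'+k)^t\le e^{C\lambda A}$. The integrals in (iii) are therefore bounded as follows.

| Event, within $\mathcal K$ or $\mathcal K^2$ | Bound on the integral |
|---|---|
| $W\cdot u\ge A$ | $(2/\gamma)\,e^{-\gamma\lambda A}$ |
| $W\cdot u\le-A_-$ | $2e^{-\lambda A_-}$ |
| $\lvert\lvert W\rvert^2-n\rvert\ge n^{3/4}$ | $2e^{C\lambda A-p}$ |
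| $Q\sqrt n\le\lvert W\cdot W'\rvert<C_1Q\sqrt n$ | $2e^{C\lambda A-p}$ |

The first row follows from (2) by integrating by parts:

$$\int_{W\cdot u\ge A}e^{\tau W\cdot u}\,d\nu_0\le\frac\lambda{\lambda-\tau}\,e^{-(\lambda-\tau)A}.$$

Multiply each bound by $n^2$ and by (11), using the square of (11) in the last row. The logarithms of the results are at most $-(\gamma-o(1))\lambda A$ in the first row, $-(\gamma-o(1))\lambda A_-$ in the second, and $-(1-o(1))p$ in the other two. So on $\mathcal H_t$, outside an event of probability $O(n^{-2})$, all four posterior probabilities are $o(\Delta)$. Together with (12), this shows that $\nu_t$ has the property. □

**Lemma 12** *Under the assumptions of Theorem 3, the sample is regular with probability $1-\tilde O(n^{-2/3})$.*

**Proof.** Here the property is diffuseness itself. Put $\tau=m/\sqrt n\le c/K$, where $c$ is the small constant of Theorem 3, and let $\mathcal K=\{1/2\le X\le2\}$. By (4), the intersection of each event in (7) with $\mathcal K$ (or $\mathcal K^2$) has prior probability at most $Ke^{-A/(2K)}$.

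On $\mathcal H_t$, we have $\nu_t\le4^m\nu_0$. For small $c$, condition (4) then gives

$$\mathrm E_{\nu_t}\big[(1+X^6)\,1_{\mathcal K^c}\big]=o(\Delta).$$

This proves the moment condition and disposes of $\mathcal K^c$. With $t=0$, it also shows that the prior is diffuse. By Lemma 9 and (ii), we may assume that $1/Z_t\le n^2e^{C\tau A}$.

Let $T=|W\cdot u|+|W'\cdot u|+|W\cdot W'|/\sqrt n$. By Lemma 8, the integrands in (iii) are at most $e^{2\tau|W\cdot u|}$ on $\mathcal K$ and $e^{4\tau T}$ on $\mathcal K^2$. Condition (4) gives

$$\nu_0^{\otimes2}\big(\mathcal K^2\cap\{T\ge b\}\big)\le3Ke^{-b/(6K)}.$$

For small $c$, the squares of both integrands therefore have integral at most $CK$ over these sets. By Cauchy–Schwarz, the integral over each event in (7), within these sets, is at most $CKe^{-A/(4K)}$.

Outside an event of probability $O(n^{-2})$, the corresponding posterior probabilities are at most $CKn^6\exp(C\tau A-A/(4K))$. This is $o(\Delta)$ when $c$ is small. □

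Lemmas 10 and 11 prove Theorem 2. Lemmas 10 and 12 prove Theorem 3.

## B The exact threshold

This appendix proves Theorem 6.

**Proof of part (a).** The function $F(b)=\Pr[|W_1|\ge b]=2\Pr[W_1\ge b]$ is log-concave on $[0,\infty)$, and $F(0)=1$. Fix $\lambda\in[1/2,\sqrt2)$. If $F(b)>e^{-\lambda b}$, then $F(t)\ge e^{-\lambda t}$ on $[0,b]$. Hence

$$1=\mathrm EW_1^2\ge\int_0^b2te^{-\lambda t}\,dt.$$

The right side tends to $2/\lambda^2>1$, so $b$ is bounded in terms of $\lambda$ alone. Thus (2) holds for large $f$, uniformly over the priors. Apply Theorem 2 with $\lambda$ close to $\sqrt2$ and $\gamma$ small. □

**Proof of part (b).** Write $w=(q\sqrt f,V)$, with $V\in\mathbb R^{f-1}$. Write $z_i=(|g_i|,\xi_i)$, where the $g_i$ and $\xi_i$ are independent standard Gaussians. Let $\Xi$ be the matrix with rows $\xi_i$. The posterior $\nu$ has density

$$Z^{-1}\prod_i2\sigma\big(q\sqrt f|g_i|+V\cdot\xi_i\big)$$

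relative to the prior $\nu_0$. Define

$$I(q)=\mathrm E\log(2\Phi(q|G|)),\qquad\Psi(q)=\zeta I(q_+)-\sqrt2\,|q| .$$

On $[0,\infty)$, the function $I$ is increasing, bounded and strictly concave, with $I(0)=0$ and slope $2/\pi$ at zero. Since $\zeta>\pi/\sqrt2$, the function $\Psi$ has a unique maximizer $q_*>0$, and $\Psi(q_*)>0$.

Let $\hat I$ be the empirical version of $I$ based on the $g_i$. By monotonicity and the law of large numbers, $\hat I\to I$ uniformly on $[0,\infty]$. This limit and those below are in probability.

*Step 1: a lower bound on $Z$.* We may write $V=H^{1/2}\Gamma$, where $H$ is diagonal with iid exponential entries of mean one and $\Gamma$ is standard Gaussian. With probability tending to one, $\mathrm{tr}\,H=(1+o(1))f$ and $\|H\|\le2\log f$. For such $H$, Bernstein's inequality and a net of the unit sphere in $\mathbb R^m$ give

$$\|\Xi H\Xi^T-(\mathrm{tr}\,H)I_m\|=O(\sqrt{mf}\log f)=o(f).$$

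Fix $\gamma\in(0,1)$. With probability tending to one over $\Xi$, at least half of the prior mass of $H$ therefore satisfies $(1-\gamma)fI_m\preceq\Xi H\Xi^T\preceq(1+\gamma)fI_m$. Given such an $H$, the density of $\Xi V$ is at least $\big(\frac{1-\gamma}{1+\gamma}\big)^{m/2}$ times that of $\mathcal N(0,(1-\gamma)fI_m)$.

Uniformly in $t\ge0$, we have $\mathrm E\sigma(t+\sqrt{(1-\gamma)f}\,G)\ge(1-o(1))\Phi(t/\sqrt f)$. The event $q\ge q_*$ has prior probability $\frac12e^{-q_*\sqrt{2f}}$. Restricting the integral to this event and letting $\gamma\to0$ gives

$$\log Z\ge\sqrt f\,\big(\Psi(q_*)-o(1)\big). \tag{13}$$

In particular, $Z\ge1$ and $\nu\le2^m\nu_0$ with probability tending to one.

*Step 2: the location of the posterior.* The event $|V|^2\le(1-f^{-1/8})f$ has prior probability at most $e^{-cf^{3/4}}$, by the lower tail bound for sums of nonnegative variables. Its posterior probability therefore vanishes.

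Adding independent symmetric noise to a centered Gaussian can only reduce the mass of a centered interval. Hence

$$\mathrm E_\xi\,\sigma\big(q\sqrt f|g_i|+V\cdot\xi\big)\le\Phi\big(q_+\sqrt f|g_i|/|V|\big).$$

Off the event just discarded, the likelihood averaged over $\Xi$ is thus at most $\exp(\sqrt f(\zeta I(q_+)+o(1)))$, uniformly in $w$. Under the prior, $q$ and $V$ are independent. Integrating this bound, and using Markov's inequality and (13), shows that two kinds of event have vanishing posterior probability:

- the event $|q-q_*|\ge\gamma$, for any fixed $\gamma>0$;
- any fixed event in $V$ whose prior probability is $e^{-\Omega(\sqrt f)}$.

The second kind includes $\|V\|_\infty\ge\gamma\sqrt f$. It also includes $|V|^2\ge(1+\gamma)f$, by the exponential concentration of the product Laplace measure.

Now fix $b>0$. Given $V'$ with $|V'|^2\le2f$ and $\|V'\|_\infty\le\gamma\sqrt f$, Bernstein's inequality gives

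$$\nu_0\big(|V\cdot V'|\ge bf\big)\le2\exp\big(-c\min(b^2f,\ b\sqrt f/\gamma)\big).$$

For small $\gamma$ this is $o(2^{-m})$, so the posterior probability vanishes as well. We conclude that, under $\nu\otimes\nu$,

$$q\to q_*,\qquad|V|^2/f\to1,\qquad V\cdot V'/f\to0 . \tag{14}$$

*Step 3: the predictive distribution.* By (14), the Gaussian vector $(x_1,\,w\cdot x/\sqrt f,\,w'\cdot x/\sqrt f)$ converges in law to $(x_1,\,q_*x_1+G_1,\,q_*x_1+G_2)$, where $G_1,G_2$ are independent standard normals. Also, $\sigma(\sqrt f\,t)$ tends to the unit step function. Expand the square in

$$\mathrm E_x\big(\mathrm E_\nu\sigma(w\cdot x)-\Phi(q_*x_1)\big)^2.$$

Each of the three products has expectation tending to $\mathrm E\,\Phi(q_*x_1)^2$, so the whole expression tends to zero.

In the limit, each vote is therefore wrong at $x$ with probability $\Phi(-q_*|x_1|)$, and the votes are independent given $S$ and $x$. This gives (5). Since $\Phi(-q_*|x_1|)<1/2$ almost surely, the error of $h_{VG(\infty)}$ tends to zero. □
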